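# Classification of Extensions of the Frame Dynamics on Spatial Multi-Frame Groups, with Sharp Memory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of several frames can be posed on the multi-frame group of Liu and Shen, who listed its group affine dynamics. We determine how far the attitude equations in that list can be extended for $N$ frames in three-dimensional space. We first classify the closed, rotation-invariant Lie algebras of smooth attitude dynamics that contain the list. There are finitely many. Next we consider families of complete vector fields that contain the list and have a group affine model on any finite-dimensional Lie group. Such a family can add only a Riccati term to each attitude equation, and this term is attained. Finally, for every extension of the attitude dynamics, we find the memory that a deterministic observer needs between two samples of accuracy $\varepsilon$. For inputs of either sign and any duration whose flow is 2-bi-Lipschitz, it is $\Theta(\log(1/\varepsilon))$ bits for uncoupled Riccati terms and $\Theta(\varepsilon^{-\kappa})$ bits otherwise, with an explicit integer $\kappa\ge1$.

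## I. Introduction

Linear observed systems [1] are attractive because their estimation error evolves independently of the state, which underlies the stability theory of the invariant extended Kalman filter [2]. The difficulty lies in finding the group. The two-frame group of Barrau and Bonnabel [3] covers many single-vehicle problems. Liu and Shen [4] assembled two-frame groups into a multi-frame group (MFG) and computed its group affine dynamics from its automorphisms. Goffin et al. [5] later treated articulated multi-IMU systems. Some simple systems are missing from the list in [4], including the camera–IMU dynamics used as an application there. It is natural to look for a larger group that keeps the list and absorbs them and, failing that, to ask what an observer must pay for the missing terms.

Jouan [6] and van Goor and Mahony [7] showed that the existence of group models is governed by the finite dimension and completeness of a generated Lie algebra. We therefore need to know which Lie algebras contain the dynamics of [4]. For one frame this is a classical subject, and no novelty is claimed for the classification when $N=1$. Nagano [8] studied finite-dimensional enlargements of isometry groups, and Lukatskii [9] studied Lie algebras of spherical vector fields on spheres and projective spaces. See [10] for the related problem for homeomorphisms. Generation of dense groups of diffeomorphisms by a few vector fields is studied in [11]–[13].

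The new issue with several frames is their coupling, which can be one-way, can act on one side of a frame only, and can pass through intermediate frames. The outcome recalls the theorem that local quantum gates and any one entangling gate are universal [14]. Here there are many intermediate possibilities, and we find all of them.

The contributions, all for dimension $d=3$, are:

- a classification of the closed, rotation-invariant Lie algebras of smooth fields on $\mathrm{SO}(3)^N$ that contain the frame dynamics of [4] (Theorem 2);
- a proof that a complete extension with a group affine model can add a Riccati term to each frame equation, but no dependence on other frames or on vector states (Theorem 3);
- matching upper and lower bounds on the memory of two-sample observers, for every extension of the attitude dynamics (Theorem 4).

The negative results concern families that retain all the inputs of [4]. A single system outside the list may still be linear observed on another group, as Section V illustrates.

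## II. Preliminaries

An element of $\mathrm{MFG}(3,n,m,s,t)$ is block diagonal, and its $N=s+t+1$ blocks are the cumulative transformations along a chain [4, Theorem 1]. We use the blocks $(R_i,r_i)\in \mathrm{SO}(3)\times\mathbb R^{3\times k}$, $k=n+m$, as coordinates and call $R_i$ the $i$th frame. In these coordinates the dynamics of [4, eq. (7) and Theorem 3] are
$$\dot R_i=\theta_i^\times R_i+R_i\omega_i^\times, \tag{1}$$
$$\dot r_i=\theta_i^\times r_i+\gamma_i+R_i\rho_i+r_iL_i, \tag{2}$$
with freely chosen inputs $\theta_i,\omega_i,\gamma_i,\rho_i,L_i$. These fields form a Lie algebra $\mathfrak a$. The $R$-component of a field is its *frame part*.

Put $M=\mathrm{SO}(3)^N$. The fields (1) generate the action $R_i\mapsto U_iR_iV_i^{-1}$ of $K=(\mathrm{SO}(3)\times\mathrm{SO}(3))^N$. On one frame, let $\mathfrak l$ consist of the fields $\theta^\times R$ and $\mathfrak r$ of the fields $R\omega^\times$.

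We recall some harmonic analysis [15], in which functions and fields are complexified. Write $\mathrm{SO}(3)=S^3/\{\pm1\}=\mathbb{RP}^3$, where $S^3\subset\mathbb C^2$ has the round metric and coordinates $(a,b)$ with $R_{33}=2|a|^2-1$. Let $V_p$ be the irreducible $\mathrm{SU}(2)$-module of dimension $p+1$. The polynomial functions on $\mathrm{SO}(3)$ are the sum of the spaces $H_p\cong V_p\otimes V_p$ of spherical harmonics of even degree $p$.

The space $H_2$ is spanned by the entries of $R$, so $\nabla H_2$ consists of the *Riccati fields* $B-RB^\top R$. On $\mathbb{RP}^3$ they are induced by traceless symmetric $4\times4$ matrices, while $\mathfrak l\oplus\mathfrak r$ is induced by skew ones. Thus the real fields in $\mathfrak l\oplus\mathfrak r\oplus\nabla H_2$ form a Lie algebra $\mathfrak p\cong\mathfrak{sl}(4,\mathbb R)$.

Since $\mathfrak r$ trivializes the tangent bundle, the polynomial fields are the sum of the spaces
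$$H_p\cdot\mathfrak r=S_p^+\oplus\nabla H_p\oplus S_{p-2}^-,\qquad S_p^+\cong V_p\otimes V_{p+2},\quad S_p^-\cong V_{p+2}\otimes V_p. \tag{3}$$
Only the first summand occurs for $p=0$. All summands are irreducible and pairwise non-isomorphic, with $S_0^+=\mathfrak r$ and $S_0^-=\mathfrak l$. By Schur's lemma, $\mathcal S=\bigoplus S_p^\pm$ is the space of divergence-free polynomial fields.

On $M$, let $\mathcal P(J)$ be the polynomial functions of $R_J=(R_j)_{j\in J}$, and let $u^{(i)}$ be the field $u$ acting on frame $i$. For an even multi-index $\mathbf p$, put $H_{\mathbf p}=\bigotimes_i H_{p_i}$. For $\mu\in\mathbb C^{\operatorname{supp}\mathbf p}$, put $\nabla_\mu=\sum_i\mu_i\nabla_i$. Every $K$-invariant space of polynomial fields has the form
$$\mathfrak c=\bigoplus_{i,U}F_{i,U}\,U^{(i)}\ \oplus\ \bigoplus_{\mathbf p}\ \sum_{\mu\in W_{\mathbf p}}\nabla_\mu H_{\mathbf p}. \tag{4}$$
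Here $U$ runs over the $S_p^\pm$, each $F_{i,U}$ is a $K$-invariant space of polynomials independent of $R_i$, and $W_{\mathbf p}\subset\mathbb C^{\operatorname{supp}\mathbf p}$ is a subspace. Indeed, an irreducible type in the first sum has unequal factors in slot $i$ only, so it occurs once among all fields. The type $H_{\mathbf p}$ occurs once for each $i\in\operatorname{supp}\mathbf p$.

In particular, $\mathfrak c$ is preserved by the projection $\pi_i$ that keeps the $i$th component and takes its divergence-free part in the variable $R_i$. Finally, the polynomial fields of a $C^\infty$-closed $K$-invariant space are dense in it, and so determine it.

## III. Construction of Classes of Frame Dynamics

**Definition 1.** A *class* is a $K$-invariant Lie algebra of smooth vector fields on $M$ that is closed in the $C^\infty$ topology and contains the fields (1).

Classes describe what additional inputs can do. Given any family $\mathcal F$ of smooth fields on $M$, consider
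$$\dot R_i=\theta_i^\times R_i+R_i\omega_i^\times+\sum_{f\in\mathcal F}u_f\,f_i(R_1,\dots,R_N). \tag{5}$$
Inputs are piecewise constant, may have either sign, and may last any finite time. Finitely many $u_f$ are nonzero. The resulting flow maps form a group $\Gamma\supset K$.

**Lemma 1.** The flow of every field in the smallest class containing $\mathcal F$ is a $C^1$ limit of elements of $\Gamma$.

*Proof.* Consider the smooth fields whose flows lie, at all times, in the closure of $\Gamma$ in the group of $C^1$ diffeomorphisms. This set is $K$-invariant, closed, and stable under scaling. It is stable under sums and brackets by the Trotter and commutator product formulas [16]. These converge in $C^1$, as one sees by applying them to the lifted fields on $TM$. So the set is a class containing $\mathcal F$. ∎

**Definition 2.** A *pattern* $P$ is a transitive relation $\to$ on $\{1,\dots,N\}$, with loops allowed, together with the labels below. Put $A_i=\{j:j\to i\}$, and call a set *ancestral* if it contains $A_i$ whenever it contains $i$. A frame is *cyclic* if $i\to i$. Cyclic frames $i,j$ belong to the same *cluster* if $i\to j\to i$. All members of a cluster $C$ have the same set $A_i$, denoted $A_C\supset C$.

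- Each cluster is labelled *free* or *incompressible*.
- Each acyclic frame is labelled *Riccati* or *rigid*.
- Each rigid frame carries two ancestral sets $A_i^L,A_i^R$ with union $A_i$.

Let $\mathcal C_P$ consist of all fields $X$ whose components, for rigid frames, Riccati frames and clusters respectively, are
$$X_i=\theta_i(R_{A_i^L})^\times R_i+R_i\,\omega_i(R_{A_i^R})^\times, \tag{6}$$
$$X_i=\theta_i(R_{A_i})^\times R_i+R_i\,\omega_i(R_{A_i})^\times+B_i(R_{A_i})-R_iB_i(R_{A_i})^\top R_i, \tag{7}$$
$$X_C=X_C(R_{A_C}),\quad\text{with }\ \textstyle\sum_{i\in C}\operatorname{div}_iX_i=0\ \text{ if $C$ is incompressible}. \tag{8}$$
The functions are smooth and otherwise arbitrary.

**Theorem 1.** Each $\mathcal C_P$ is a class, and different patterns give different classes. The class is finite-dimensional exactly when the relation is empty.

*Proof.* Closedness and $K$-invariance are clear. Let $C$ be a cluster or a single acyclic frame. With the other frames frozen, $X_C$ ranges over a closed Lie algebra: $\mathfrak l\oplus\mathfrak r$, $\mathfrak p$, the divergence-free fields, or all fields.

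The component $[X,Y]_C$ is the bracket in that algebra plus the parameter derivatives $X_l(Y_C)-Y_l(X_C)$ over the ancestors $l\notin C$ of $C$. By transitivity, $X_l$ and $Y_l$ depend only on such ancestors. Hence $[X,Y]_C$ has the required form. For a rigid frame the argument applies to the two terms of (6) separately, because $[\mathfrak l,\mathfrak r]=0$ and both sets are ancestral.

The pattern is recovered from the frozen algebras and from the variables on which the components depend. Any arrow introduces arbitrary functions, which gives the last statement. ∎

Two calculations prepare the converse. Brackets and products of spaces denote linear spans.

**Lemma 2.** Let $p\ge2$ be even.

(a) If $U=\nabla H_2$ or $U=S_p^\pm$, then $[\mathfrak l,U]=[\mathfrak r,U]=U$ and $[U,U]\supset\mathfrak l\oplus\mathfrak r$.

(b) Each of $S_p^+$ and $S_p^-$ generates the Lie algebra $\mathcal S$.

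(c) For $\alpha=a^p$ and $\alpha'=b^p$, the field $w=\alpha\nabla\alpha'-\alpha'\nabla\alpha$ lies in $\mathcal S$ but not in $\mathfrak l\oplus\mathfrak r$, and $[\nabla\alpha,\nabla\alpha']=-p(p-2)w$.

*Proof.* The first assertion of (a) holds because $U$ is irreducible and both factors act nontrivially. For $U=\nabla H_2$, the second holds because commutators of symmetric matrices span the skew matrices. Inversion of $R$ exchanges the signs in $S_p^\pm$, so it remains to treat $U=S_p^+$.

We take weights under the circle $(a,b)\mapsto e^{\mathrm i\phi}(a,b)$, a maximal torus of the second factor. Choose an orthonormal frame $E_1,E_2,E_3$ in $\mathfrak r$ such that $E_3$ has weight $0$ and $E_1+\mathrm iE_2$ has weight $2$. The field $u=a^p(E_1+\mathrm iE_2)$ has weight $p+2$, so (3) puts it in $S_p^+$. Each summand is stable under conjugation, so $\bar u\in S_p^+$ too.

For divergence-free fields, $[u,\bar u]=-\operatorname{curl}(u\times\bar u)$. Curl acts on each $S_q^\pm$ as a scalar by Schur's lemma. This scalar is nonzero because $S^3$ has no nonzero harmonic one-forms. Thus $[U,U]$ contains every $S_q^\pm$ in which $u\times\bar u$ has a nonzero component. Up to a nonzero factor,
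$$u\times\bar u=(1+R_{33})^pE_3=\sum_{\ell=0}^pc_\ell P_\ell(R_{33})E_3,$$
where $P_\ell$ is the Legendre polynomial. Rodrigues' formula and integration by parts give $c_\ell>0$ for all $\ell\le p$.

The function $P_\ell(R_{33})\in H_{2\ell}$ is a tensor product of zero-weight vectors. The product of the zero-weight vectors of $V_{2\ell}$ and $V_2$ has nonzero components in $V_{2\ell+2}$ and, for $\ell\ge1$, in $V_{2\ell-2}$. To see this, multiply harmonics on $S^2$ and use $(2\ell+1)tP_\ell=(\ell+1)P_{\ell+1}+\ell P_{\ell-1}$. Hence $[U,U]$ contains $S_q^+$ for all even $q\le2p$ and $S_q^-$ for all even $q\le2p-2$. This proves (a), and iteration proves (b).

For (c), $\operatorname{div}w=\alpha\Delta\alpha'-\alpha'\Delta\alpha=0$. Also $w\ne0$ has weight $2p>2$, so $w\notin\mathfrak l\oplus\mathfrak r$. Let $D$ be the Euclidean gradient and $E$ the Euler field of $\mathbb C^2$. On the sphere, $\nabla\alpha=D\alpha-p\alpha E$. Since $\alpha$ is holomorphic, $D\alpha$ annihilates holomorphic functions. Therefore
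$$[D\alpha,D\alpha']=0,\qquad [D\alpha,\alpha'E]=-(p-2)\alpha'D\alpha,\qquad[\alpha E,\alpha'E]=0,$$
and likewise with $\alpha,\alpha'$ exchanged. Expanding $[\nabla\alpha,\nabla\alpha']$ gives the formula. ∎

**Lemma 3.** Let $F\neq0$ be a $K$-invariant space of polynomial functions on $M$. Then $F\cdot F$ contains $1$ and the entries of every $R_j$ on which some member of $F$ depends.

*Proof.* The space $F$ is a sum of spaces $H_{\mathbf p}$, and $H_{\mathbf p}\cdot H_{\mathbf p}=\bigotimes_j(H_0\oplus H_2\oplus\dots\oplus H_{2p_j})$. ∎

## IV. Extensions of the Group Affine Dynamics on MFGs

### A. Classification of Frame Dynamics

The goal is to show that every class comes from a pattern. Fix a class and write its complexified polynomial part $\mathfrak c$ as in (4). Extend the notation to $U=\nabla H_2$ by letting $F_{i,U}$ be the polynomials $\varphi$, independent of $R_i$, with $\varphi U^{(i)}\subset\mathfrak c$.

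*Step 1: fields along one frame.* If $\varphi,\psi$ are independent of $R_i$, then $[\varphi u^{(i)},\psi v^{(i)}]=\varphi\psi[u,v]^{(i)}$. Both $\mathfrak l$ and $\mathfrak r$ are perfect, so $F_{i,\mathfrak l}$ and $F_{i,\mathfrak r}$ are unital algebras. By Lemma 3 they equal $\mathcal P(J_i^L)$ and $\mathcal P(J_i^R)$ for some sets not containing $i$. Put $J_i=J_i^L\cup J_i^R$.

Let $U$ be as in Lemma 2(a), with $F=F_{i,U}\ne0$. Then $F\cdot F\subset\mathcal P(J_i^L)$, so Lemma 3 gives $F\subset\mathcal P(J_i^L)$. Moreover $F$ is an ideal of this algebra, so it contains $F\cdot F\ni1$. The same holds on the right. Thus
$$F_{i,U}\neq0\quad\Longrightarrow\quad J_i^L=J_i^R=J_i\ \text{ and }\ F_{i,U}=\mathcal P(J_i). \tag{9}$$

For $j\ne i$, define $j\to i$ to mean $j\in J_i$. Define $i\to i$ to mean that $F_{i,U}\ne0$ for some $U=S_p^\pm$ with $p\ge2$. For such a cyclic frame, (9) and Lemma 2(b) give
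$$\pi_i\mathfrak c=\mathcal P(J_i)\,\mathcal S^{(i)}. \tag{10}$$
Label an acyclic frame Riccati if $F_{i,\nabla H_2}\ne0$, and rigid otherwise.

*Step 2: gradient fields.* Let $\mu\in W_{\mathbf p}$ with $\mu_i\ne0$. We claim that
$$\operatorname{supp}\mathbf p\subset J_i\cup\{i\}, \tag{11}$$
and that $i$ is cyclic unless $p_i=2$ and $\operatorname{supp}\mu=\{i\}$.

In the exceptional case, (11) follows from (9). Otherwise take $\alpha,\alpha',w$ from Lemma 2(c) on frame $i$, with $p=p_i$, and put $\beta=\prod_{l\ne i}\operatorname{Re}(a_l^{p_l})$. Direct calculation gives
$$[\nabla_\mu(\alpha\beta),\nabla_\mu(\alpha'\beta)]_i=h\,w,\qquad h=\mu_i\Big(\sum_{l\ne i}\mu_l|\nabla_l\beta|^2-\mu_ip_i(p_i-2)\beta^2\Big).$$
The function $h$ is not identically zero. If $\mu_l\ne0$ for some $l\ne i$, evaluate it where the $l$th factor of $\beta$ has a simple zero and the other factors are nonzero. If there is no such $l$, then $p_i\ge4$ and $h$ is a nonzero multiple of $\beta^2$.

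Applying $\pi_i$ shows that $h\in F_{i,U}$ for some $U=S_q^\pm$ with $q\ge2$. So $i$ is cyclic and $h\in\mathcal P(J_i)$. For each $j\ne i$ with $p_j\ge2$, the function $h$ vanishes wherever $a_j=0$. It therefore depends on $R_j$, which proves (11).

Consequently, the $i$th component of any field in $\mathfrak c$ depends only on $R_i$ and $R_{J_i}$. For acyclic $i$, these components are exactly the polynomial fields (6) or (7), with $A_i^L=J_i^L$ and $A_i^R=J_i^R$. Each of them belongs to $\mathfrak c$ on its own.

*Step 3: transitivity.* Suppose $j\to l\to i$ with $j\ne l$ and $l\ne i$. Let $\xi$ range over whichever of $\mathfrak l,\mathfrak r$ witnesses $j\in J_l$, and let $\eta$ range over either one that witnesses $l\in J_i$. For $\varphi\in\mathcal P(\{j\})$ and $\psi\in\mathcal P(\{l\})$, the space $\mathfrak c$ contains
$$[\varphi\xi^{(l)},\psi\eta^{(i)}]=\varphi\,(\xi^{(l)}\psi)\,\eta^{(i)}-\psi\,(\eta^{(i)}\varphi)\,\xi^{(l)}. \tag{12}$$
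If $j\ne i$, the last term vanishes, so $j$ belongs to the same set $J_i^L$ or $J_i^R$ as $l$. If $j=i$, apply $\pi_i$. The fields $\varphi\eta$ span all polynomial fields on frame $i$, so $i$ is cyclic. Hence the relation is transitive, and $J_i^L,J_i^R$ are ancestral for acyclic $i$.

*Step 4: clusters.* By Step 2, each $\mu\in W_{\mathbf p}$ is supported on one cluster or on one acyclic frame. So the component $X_C$ of any $X\in\mathfrak c$ along a cluster $C$ belongs to $\mathfrak c$. These components form a subspace $\mathfrak c_C$ of the space $\mathcal V$ of polynomial fields along $C$ that depend only on $R_{A_C}$.

We first show that $\mathfrak c_C$ contains every divergence-free field of $\mathcal V$. Put $\lambda_i=p_i(p_i+2)$. In view of (10), we only need the fields $\nabla_\mu H_{\mathbf p}\subset\mathcal V$ with $\sum_i\mu_i\lambda_i=0$. Fix distinct $i,l\in C\cap\operatorname{supp}\mathbf p$. In (12), take $j=i$, $\varphi\in H_{p_i}$ and $\psi\in H_{p_l}$. Multiply the first field by a nonzero $\zeta\in\bigotimes_{j\ne i,l}H_{p_j}$, as (10) allows. The resulting bracket $Z$ satisfies
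$$\operatorname{div}_iZ_i=-\operatorname{div}_lZ_l=g,\qquad g=\zeta\,(\eta\varphi)(\xi\psi)\in H_{\mathbf p},$$
and we can arrange $g\ne0$. Then $Z-\pi_iZ-\pi_lZ=\lambda_l^{-1}\nabla_lg-\lambda_i^{-1}\nabla_ig$ lies in $\mathfrak c$. The coefficient vectors so obtained span the required hyperplane.

If $\operatorname{div}\mathfrak c_C=0$, label $C$ incompressible. Otherwise $\operatorname{div}\mathfrak c_C$ contains some $H_{\mathbf p}$ whose support meets $C$. Suppose it misses some $H_{\mathbf q}\subset\mathcal P(A_C)$ whose support meets $C$. Then it is orthogonal to $H_{\mathbf q}$. For divergence-free $Y\in\mathcal V$ we have $\operatorname{div}[Y,X]=Y(\operatorname{div}X)$. Hence $\int g\,Yh=0$ for all such $Y$ and all real $g\in H_{\mathbf q}$, $h\in H_{\mathbf p}$.

It follows that $g\nabla_Ch$ is a gradient along $C$, so $d_Cg\wedge d_Ch=0$. At each point, the covectors $d_Ch$ span a nonzero subspace invariant under the isotropy group $\mathrm{SO}(3)^N$. This subspace has dimension at least three. Thus $d_Cg=0$, a contradiction. Therefore $\operatorname{div}\mathfrak c_C=\operatorname{div}\mathcal V$ and $\mathfrak c_C=\mathcal V$. Label $C$ free.

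The class now has the same polynomial part as $\mathcal C_P$ for the pattern just constructed. This proves the classification.

**Theorem 2.** The map $P\mapsto\mathcal C_P$ is a bijection from patterns to classes. In particular, there are finitely many classes for each $N$. Exactly $2^N$ of them are finite-dimensional, namely the direct sums with one summand $\mathfrak l\oplus\mathfrak r$ or $\mathfrak p$ per frame.

**Remark 1.** The pattern generated by $\mathcal F$ can be read off without computing brackets.

1. Draw $j\to i$ if some $f_i$ depends on $R_j$, $j\ne i$. Draw $i\to i$ if some $f_i$, with the other frames frozen, lies outside $\mathfrak p$. Take the transitive closure.
2. Call a cluster incompressible if every $f$ has zero divergence along it, and free otherwise.
3. Call an acyclic frame rigid if no Riccati term occurs, and Riccati otherwise. For a rigid frame, take the smallest ancestral sets permitted by (6).

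The class of this pattern contains $\mathcal F$, and hence the generated class. The generated class must have all the arrows drawn, so the relations agree, and the labels are then forced.

### B. Extensions with a Group Affine Model

Say that a family of fields on the MFG has a *group affine model* if its members are related to group affine fields on one connected finite-dimensional Lie group $G$, through either a smooth surjection $G\to\mathrm{MFG}$ or an immersion $\mathrm{MFG}\to G$. The group affine fields of $G$ form a finite-dimensional Lie algebra, and related fields have related brackets. Such a family therefore generates a finite-dimensional Lie algebra.

**Theorem 3.** Let a family of complete smooth fields on $\mathrm{MFG}(3,n,m,s,t)$ contain $\mathfrak a$ and generate a finite-dimensional Lie algebra, as it does if it has a group affine model. Then the frame part of each member is
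$$\dot R_i=\theta_i^\times R_i+R_i\omega_i^\times+B_i-R_iB_i^\top R_i, \tag{13}$$
with $\theta_i,\omega_i,B_i$ independent of the state. Conversely, the family given by (13) and
$$\dot r_i=\theta_i^\times r_i+\gamma_i+R_i\rho_i+r_iL_i-R_iB_i^\top r_i \tag{14}$$
has a group affine model of dimension $N(15+6k+k^2)$.

*Proof.* Let $\mathfrak g$ be the generated algebra. We use two classical results. A finite-dimensional Lie algebra generated by complete fields integrates to a Lie group action [17]. A completely reducible group of automorphisms of a real Lie algebra preserves some Levi subalgebra [18].

The field $E$ given by $\dot R=0$, $\dot r=r$ belongs to $\mathfrak a$. Hence each coefficient function of a field in $\mathfrak g$ is annihilated by a nonzero polynomial in $E$. So is its Taylor remainder of order $\nu$ at $r=0$. Along a ray $e^tr$, this remainder is an exponential polynomial in $t$ that is $O(e^{\nu t})$ as $t\to-\infty$. It vanishes once $\nu$ exceeds the real parts of the roots. Thus the fields are polynomial in $r$, and
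$$\mathfrak g=\bigoplus_{q\ge-1}\mathfrak g_q,\qquad \operatorname{ad}E=q\ \text{ on }\mathfrak g_q.$$
On $\mathfrak g_q$, the frame part is homogeneous of degree $q$ in $r$ and the vector part of degree $q+1$.

The frame parts of $\mathfrak g_0$ form a finite-dimensional Lie algebra containing (1). Such an algebra is closed and $K$-invariant. By Theorem 2 it is semisimple and consists of fields (13). It remains to show that $\mathfrak g_q$ has zero frame part for $q\ge1$.

Let $\mathfrak n$ be the radical of $\mathfrak g$, which is graded. The frame parts of $\mathfrak n_0$ form a solvable ideal of a semisimple algebra, so they vanish. Bracketing with the constant translations $\gamma_i$ differentiates in $r$ and maps $\mathfrak n_q$ into $\mathfrak n_{q-1}$. By induction, all frame parts of $\mathfrak n$ vanish.

Choose a Levi subalgebra $\mathfrak s$ invariant under $\operatorname{ad}E$. Its Killing form pairs $\mathfrak s_q$ with $\mathfrak s_{-q}$, so it suffices to prove $\mathfrak s_{-1}=0$. Suppose $0\ne e\in\mathfrak s_{-1}$. The graded Jacobson–Morozov theorem gives an $\mathfrak{sl}_2$-triple $e,h,f$ with $h\in\mathfrak s_0$ and $f\in\mathfrak s_1$. It integrates to an action of the universal cover $S$ of $\mathrm{SL}(2,\mathbb R)$.

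Consider the compact set $Z=\{r=0\}$. The fields $h,f$ are tangent to $Z$, so the subgroup $Q$ that they generate preserves $Z$. The flow of $E$ induces a continuous family of automorphisms of $S$, which fixes its discrete center. The center therefore commutes with that flow and preserves its fixed set $Z$. By the Iwasawa decomposition,
$$S=\exp\big([0,\pi](e-f)\big)\cdot\operatorname{center}(S)\cdot Q,$$
so $S\cdot Z$ is compact. But $e$ has the form $\dot R=0$, $\dot r=v(R)$ with $v\not\equiv0$, and its flow carries a point of $Z$ to infinity. This contradiction proves (13).

For the converse we use the classical linearization of Riccati equations; see [19] for its use in synchronization. Represent one block by the subspace $\{(x,y,z):x=Ry+rz\}$ of $\mathbb R^3\times\mathbb R^3\times\mathbb R^k$. Differentiating this relation shows that the linear system with matrix
$$\begin{bmatrix}\theta^\times&B&\gamma\\ B^\top&-\omega^\times&-\rho\\0&0&-L\end{bmatrix}$$
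moves the subspace according to (13)–(14). These fields are complete, because $R$ stays in a compact set and (14) is affine in $r$. The matrices form the Lie algebra of $(\mathrm{SO}_0(3,3)\times\mathrm{GL}^+(k))\ltimes\mathbb R^{6\times k}$, which thus acts transitively on the block. An orbit map relates its right-invariant fields to (13)–(14). Take the product of $N$ copies. ∎

**Remark 2.** The statement fails for planar frames. With angles $\phi_1,\phi_2$, the coupling $\cos\phi_1\,\partial_{\phi_2}$ and the constant fields generate a four-dimensional algebra.

### C. Memory of Observers

We now drop all group structure from the observer and consider system (5). Give $M$ the distance $d(x,x')=\max_i\|R_i-R_i'\|$, in the operator norm.

A *sample* $y$ is a set of pairs $(i,a)$, $a\in\{1,2,3\}$, with a vector $y_{ia}\in\mathbb R^3$ for each pair. A state *fits $y$ within $\delta$* if $|R_ie_a-y_{ia}|\le\delta$ for all those pairs. These direction measurements are among the observations in [4, Theorem 4].

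**Definition 3.** An *experiment* is a sample $y$, an input $u$ whose flow map $\Phi_u$ is 2-bi-Lipschitz, and a second sample $y'$. We require that some state $x$ fit $y$ within $\varepsilon$ while $\Phi_u(x)$ fits $y'$ within $\varepsilon$.

An *observer* maps $(y,u)$ to a bit string of fixed length, and then maps that string and $y'$ to an estimate $z\in M$. Both maps are arbitrary. The observer is *$c$-consistent* if, in every experiment, $z$ fits $y'$ and $\Phi_u^{-1}(z)$ fits $y$, both within $c\varepsilon$.

For the pattern generated by $\mathcal F$, put
$$\kappa=\max_i\kappa_i,\qquad \kappa_i=\begin{cases}3\max(|A_i^L|,|A_i^R|),& i\text{ rigid},\\ 3|A_i|,& i\text{ Riccati},\\ 3|A_i|-2,& i\text{ cyclic}.\end{cases} \tag{15}$$
Thus $\kappa=0$ exactly when every field of $\mathcal F$ has the form (13).

**Theorem 4.** Fix $N$, a family $\mathcal F$ of smooth fields on $M$, and $c\ge8$. As $\varepsilon\to0$, the least number of bits of a $c$-consistent observer for (5) is $\Theta(\log(1/\varepsilon))$ if $\kappa=0$, and $\Theta(\varepsilon^{-\kappa})$ if $\kappa\ge1$.

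*Proof.* A rotation $Q$ with unit axis $\nu$ satisfies $|Qe-e|^2=\|Q-I\|^2(1-(\nu\cdot e)^2)$ for unit $e$. So two rotations that agree within $\delta$ in two columns are within $\sqrt2\,\delta$ of each other.

*Lower bound.* If $\kappa=0$, measure all columns in $y$, apply no input, and let $y'$ be empty. A packing of $M$ gives $\Omega(\log(1/\varepsilon))$ bits.

Otherwise choose $i$ with $\kappa_i=\kappa$. Let $J$ be a larger one of $A_i^L,A_i^R$ if $i$ is rigid, and $A_i\setminus\{i\}$ in the other cases. Put $D=\mathrm{SO}(3)^J$ if $i$ is acyclic. Put $D=S^1\times\mathrm{SO}(3)^J$ if $i$ is cyclic, where $S^1\subset S^2$ is the equator perpendicular to $e_3$. Then $\dim D=\kappa$.

To a smooth $h:D\to\mathbb R$ associate a field along frame $i$.

- In the acyclic case take $h(R_J)R_ie_1^\times$, or $h(R_J)e_1^\times R_i$ if $J$ was chosen as $A_i^L$.
- In the cyclic case extend $h$ to $S^2\times\mathrm{SO}(3)^J$ along meridians, with a fixed cutoff near the poles, and take $h(R_ie_1,R_J)R_ie_1^\times$. This field is divergence-free because $R_ie_1^\times$ is divergence-free and preserves $R_ie_1$.

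By Theorem 2 these fields lie in the class generated by $\mathcal F$. The time-one map $\Psi_h$ multiplies $R_i$ by $\exp(he_1^\times)$. If $h$ is small in $C^1$, then $\Psi_h$ is $3/2$-bi-Lipschitz. Lemma 1 then gives an input $u_h$ whose flow is 2-bi-Lipschitz and within $\varepsilon$ of $\Psi_h$.

Fix $\Lambda>16c+20$. Place $\Omega(\varepsilon^{-\kappa})$ disjoint bumps of height $\Lambda\varepsilon$ on $D$. Take their radii to be a large enough constant times $\varepsilon$ that every subset sum $h$ is small in $C^1$. Let $y$ report $R_i=I$ in the acyclic case and $R_ie_3=e_3$ in the cyclic case.

If there are fewer bits than bumps, two different sums $h,h'$ give the same string. They differ by $\Lambda\varepsilon$ at some point of $D$. Choose a state $x$ that fits $y$ exactly and has this point as its value of $R_J$, or of $(R_ie_1,R_J)$ in the cyclic case. Let $y'$ report all columns of the frames $j\ne i$ of $x$, and also $R_ie_1$ in the cyclic case. Neither $\Psi_h$ nor $\Psi_{h'}$ changes these quantities. So $(y,u_h,y')$ and $(y,u_{h'},y')$ are both experiments, and they produce the same estimate $z$.

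By consistency, $\hat x=\Phi_{u_h}^{-1}(z)$ fits $y$ within $c\varepsilon$ and $y'$ within $(c+1)\varepsilon$. Together the samples contain at least two columns of each frame. Hence $d(\hat x,x)\le2(c+1)\varepsilon$, and $d(z,\Psi_h(x))\le(4c+5)\varepsilon$. The same holds for $h'$. But for small $\varepsilon$,
$$d(\Psi_h(x),\Psi_{h'}(x))=2\sin(\Lambda\varepsilon/2)\ge\Lambda\varepsilon/2>(8c+10)\varepsilon,$$
a contradiction.

*Upper bound.* Choose $x^*$ fitting $y$ within $\varepsilon$. Let $\Sigma$ be the set of states whose measured columns equal those of $x^*$. Then $\Sigma=x^*\Sigma^0$, where $\Sigma^0$ is a product of points, circles and copies of $\mathrm{SO}(3)$ that depends only on the measured pairs. Every state fitting $y$ within $\varepsilon$ is within $3\varepsilon$ of $\Sigma$.

It suffices to encode a compact set $Y$ within Hausdorff distance $\varepsilon$ of $\Phi_u(\Sigma)$. The true final state is then within $7\varepsilon$ of $Y$, so the observer can output a point $z\in Y$ fitting $y'$ within $8\varepsilon$. Its preimage is within $2\varepsilon$ of $\Sigma$, and so fits $y$ within $3\varepsilon$.

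We use the entropy bound of Kolmogorov and Tikhomirov [20]. Uniformly bounded, uniformly Lipschitz functions on a fixed compact manifold of dimension $q$ can be encoded to uniform accuracy $\varepsilon$ with $O(\varepsilon^{-q}+\log(1/\varepsilon))$ bits. Record the measured pairs. Record $x^*$ and the maps below to a sufficiently small constant multiple of $\varepsilon$. These maps exist because every ancestral set of frames evolves autonomously.

For an acyclic frame, the $i$th component of $\Phi_u$ is $g(R_{A_i})\cdot R_i$ with $g$ valued in $\mathrm{PGL}(4,\mathbb R)$. The 2-Lipschitz projective maps form a compact set, because the Lipschitz constant bounds the ratio of singular values. Evaluation at five points in general position embeds $\mathrm{PGL}(4,\mathbb R)$ smoothly. So on this compact set, a Riemannian distance is comparable with the uniform distance between maps. Hence $g$ is uniformly Lipschitz. For a Riccati frame, record $g$. For a rigid frame, $g$ acts as $U(R_{A_i^L})R_iV(R_{A_i^R})$, and we record $U$ and $V$ separately. Each domain has dimension at most $\kappa$.

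For a cluster $C$, the component of $\Phi_u$ depends only on $R_{A_C}$. There are three cases.

1. If a frame of $C$ is measured, then $\dim\Sigma^0_{A_C}\le3|A_C|-2\le\kappa$. Record $Q\mapsto\Phi_u(x^*Q)_C$ on $\Sigma^0_{A_C}$.
2. If $C$ has an arrow to some $i\notin C$, then (15) gives $3|A_C|\le\kappa_i$. Record the same map.
3. Otherwise no other component depends on $R_C$, and $\Sigma$ places no constraint on it. With the other frames fixed, $\Phi_u$ acts on $\mathrm{SO}(3)^C$ by a diffeomorphism. So $\Phi_u(\Sigma)$ has $\mathrm{SO}(3)^C$ as a direct factor, and nothing is recorded.

The record determines a parametrization of the remaining factor of $\Phi_u(\Sigma)$ within $\varepsilon$. Any one set $\Phi_u(\Sigma)$ with this record can therefore serve as $Y$. The record has $O(\varepsilon^{-\kappa}+\log(1/\varepsilon))$ bits. ∎

**Remark 3.** In the experiments used for the lower bound, the data determine the state within $O(\varepsilon)$ and the flow is close to the identity. The obstruction comes from memory alone.

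The bound also applies to real-valued memory. Suppose the observer stores a point of a cube in $\mathbb R^q$ and its estimate is Lipschitz in that point for the maximum norm. If the side and the Lipschitz constant are polynomial in $1/\varepsilon$, rounding gives $q=\Omega(\varepsilon^{-\kappa}/\log(1/\varepsilon))$. When $\kappa\ge1$, no fixed dimension suffices.

## V. Application in Navigation

Consider the camera–IMU rig of [4, Section V] without noise, so that $\dot R=R\omega^\times$ and $\dot R_c=0$. Its MFG frames are $R_1=R$ and $R_2=RR_c$, and they satisfy
$$\dot R_1=R_1\omega^\times,\qquad\dot R_2=(R_1\omega)^\times R_2. \tag{16}$$
This is not of the form (13). By Theorem 3, no finite-dimensional Lie group models both the list of [4] and this rig. By Theorem 2, the class they generate contains $\dot R_2=\theta(R_1)^\times R_2$ for every smooth function $\theta$.

The table applies Remark 1 and Theorem 4 to this and other terms, each added to (1) with its own inputs.

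| Added dynamics | Pattern | Bits |
|---|---|---|
| Feedback toward a known attitude $Q$: $\dot R=u(Q-RQ^\top R)$ | Riccati, no arrows | $\Theta(\log(1/\varepsilon))$ |
| The rig (16) | rigid, $A_2^L=\{1\}$ | $\Theta(\varepsilon^{-3})$ |
| Chain with known joint rates, $N\ge2$: $\dot R_i=\sum_{j\le i}(R_j\omega_j)^\times R_i$ | rigid, $A_i^L=\{1,\dots,i-1\}$ | $\Theta(\varepsilon^{-3(N-1)})$ |
| Consensus on a connected graph, $N\ge2$: $\dot R_i=u\sum_{j\sim i}(R_j-R_iR_j^\top R_i)$ | one free cluster | $\Theta(\varepsilon^{-(3N-2)})$ |

In the last row the field is a nonzero gradient on a compact manifold, so its divergence is not identically zero. The class it generates consists of all smooth fields on $M$.

These bounds measure the cost of extending the list. Taken alone, the rig is linear observed under a different identification of its state. Let $T\in\mathrm{SE}_2(3)$ be the IMU state, $\bar T\in\mathrm{SE}(3)$ its pose, and $T_c\in\mathrm{SE}(3)$ the extrinsics. The dynamics of $\chi=(T,T_c^{-1})$ are group affine on $\mathrm{SE}_2(3)\times\mathrm{SE}(3)$, since those of $T$ are [2] and $T_c$ is constant. This group acts linearly on $4\times4$ matrices by $(T,U)\cdot Y=\bar TYU^{-1}$, and $\chi\cdot I=\bar TT_c$ is the camera pose. Noise-free depth measurements of three known non-collinear landmarks are equivalent to that pose. So the rig and the list each have a group model, although no group serves both.

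## VI. Conclusion

For spatial frames, the attitude dynamics of Liu and Shen have finitely many closed invariant extensions, all given by (6)–(8). Among complete extensions, a group affine model permits only uncoupled Riccati terms in the frame equations. Any other added attitude dynamics raise the two-sample memory from logarithmic to the power (15). We have not classified extensions of the vector equations, treated dimensions $d\ge4$, or bounded the duration of the inputs used in the lower bound.
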